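# Observation time of nonlinear voter models: predicting the effect of forcing from the free dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long an unknown network of $n$ noisy binary agents must be watched, without intervention, to predict within $\delta$ the stationary mean opinion of every agent when any group of at most $k$ agents is forced. All agents are observed. They are updated synchronously by an analytic rule $f$, bounded away from 0 and 1. Observation times are worst-case over weighted directed networks with biases. If $\max|f'|<1$ and $f$ is not affine, the optimal time is $(2k)^{\Theta(\log(1/\delta))}\log n$ for small $\delta$ and large $n$. At fixed accuracy it is thus polynomial in $k$, although the forced pattern can be exponentially rare in the free system. For affine rules, the factor of $\log n$ is bounded by a polynomial in both $k$ and $1/\delta$. If $f$ is nondecreasing and has a fixed point of slope greater than 1, even finding the most influential agent can take a time $n^{\Omega(1)}$. For the kinetic Ising rule, a time $O(\log n)$ suffices for all fixed $k$ and $\delta$ exactly when $\beta\le1$.

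*Keywords:* voter model; influence; observation time; nonlinear response; Dobrushin condition

## 1. Introduction

Controlling a complex system requires knowing what would happen if some of its variables were imposed. Often no experiment is possible, and only a record of the spontaneous evolution is available. Toupance, Lefèvre and Chopard [1] proposed to find the influential agents of a voter model from such a record, using a time-delayed multi-information. They also noticed that an unimportant agent can score highly by echoing an important one. The same tension between correlation and causation is discussed in [2].

This paper addresses the question behind that proposal. If every statistic is allowed, how long must the free system be watched before the outcome of forcing can be predicted?

The usual methods suggest a high cost. The free system may keep $k$ agents in the forced state for $H$ steps with a probability exponentially small in $kH$. Importance weighting waits for such events. Hu and Wager [3] proved that it is optimal for partially observed processes about which only mixing and overlap are known. In our setting it gives a time $\delta^{-O(k)}\log n$. Another route is to learn the network first [4, 5, 6]. A logarithmic time can give each weight to a fixed accuracy, but this does not control an agent who adds up many small weights.

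We show that the answer depends on the update rule. For analytic rules of maximal slope less than 1, the exponent $k$ can be replaced by $\log(2k)$ on every network, without knowing the rule. This order is optimal for each such rule that is not affine. For nondecreasing rules with a fixed point of slope greater than 1, the logarithmic dependence on $n$ is lost. There are then pairs of networks that take a time $n^{\Omega(1)}$ to distinguish by watching, and a time $O(\log n)$ by forcing.

The main step concerns the response to a *partial* forcing. We prove that it stays bounded on a complex neighbourhood of the whole interval between no forcing and full forcing, uniformly over all networks, whenever the slope is less than 1. Free correlations of order $O(\log(1/\delta))$ then determine the effect of full forcing within $\delta$.

Several ingredients come from earlier work. The contraction condition is that of Dobrushin and Vasershtein [7], and smooth dependence on parameters, uniformly in the system size, is studied in [8]. Expanding path probabilities is a standard tool of response theory [9]. Recovering a distant value from logarithmically many Taylor coefficients is the idea of Barvinok's interpolation method [10]. Low-order weights are used for static network experiments with known randomization in [11, 12], and polynomial extrapolation is used against limited overlap in [13, 14]. In [11] the low order is a hypothesis on the outcomes. Here it is derived from the dynamics, and the randomization is the agents' own noise, whose law is unknown. Finally, Chen and Mossel [15] found a computational transition for influence maximization on known sparse Ising models. The transition below is statistical and concerns unknown networks.

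Section 2 defines the model, and Section 3 defines the observation time and states the results. Section 4 proves the upper bounds and Section 5 the lower bounds. The sampling estimates and the algorithm are in the appendices.

## 2. Voter model

There are $n\ge2$ agents with opinions $s_i(t)\in\{0,1\}$. A *network* assigns to each agent an input

$$
\rho_i(x)=b_i+\sum_jP_{ij}x_j,\qquad b_i,P_{ij}\ge0,\qquad b_i+\sum_jP_{ij}\le1 .
$$

Given $s(t-1)$, the agents are updated independently, and $s_i(t)=1$ with probability

$$
p_i(t)=f\big(\rho_i(s(t-1))\big).
$$

The graphs of [1] correspond to $b_i=0$ and uniform weights on each neighbourhood. We allow in addition some weight on two fixed sources of opinion 0 and 1. No bound on the degrees is assumed.

Throughout, a *rule* is a function $f:[0,1]\to[\epsilon,1-\epsilon]$, with $\epsilon>0$, that is analytic on a neighbourhood of $[0,1]$. We put $L=\max|f'|$. By Cauchy's estimates there is $B\ge1$ such that

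$$
\max_{[0,1]}|f^{(r)}|\le B^r r!\qquad(r\ge2).\tag{2.1}
$$

Three examples, with $0<\epsilon<1/2$ and $\beta>0$, are the following.

| Rule | $f(\rho)$ | $L$ |
|---|---|---|
| linear voter | $\epsilon+(1-2\epsilon)\rho$ | $1-2\epsilon$ |
| noisy majority of three | $\epsilon+(1-2\epsilon)(3\rho^2-2\rho^3)$ | $\frac32(1-2\epsilon)$ |
| kinetic Ising | $\frac12+\frac12\tanh(\beta(2\rho-1))$ | $\beta$ |

The letters $c,C$ denote positive constants that depend only on $f$ and may change from line to line. Logarithms are natural.

## 3. Characterisation of the influence of a group

### 3.1. Intrusive characterisation

Forcing a group $S$ means holding its members at opinion 1. The other agents then form a finite Markov chain with positive transition probabilities, which has a unique stationary law. Let $m_j(S)$ be the stationary probability that $s_j=1$. The *influence* of $S$ is the change in the density of opinion 1,

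$$
J(S)=\frac1n\sum_j\big(m_j(S)-m_j(\emptyset)\big).
$$

### 3.2. Delayed multi-information

The statistic of [1] is $\omega_i(\tau)=I\big(s_i(0);\sum_{j\ne i}s_j(\tau)\big)$. It can rank the agents wrongly even when it is known exactly.

Take the linear voter rule in the stationary state. Let agents 1, 2 and 3 have the constant input $1/2$. Give agents 1 and 2 each $N$ followers, and give agent 3 only $N'=\lceil N^{2/3}\rceil$. The input of a follower is the opinion of its leader. Every $\omega_i(\tau)$ with $\tau\geq 1$ vanishes, except those of the three leaders at $\tau=1$.

The sums at time 1 depend on $s(0)$ only through $(s_1+s_2,s_3)$. Hence $\omega_1(1)=\omega_2(1)\le I(s_1;s_1+s_2)=1/2$ bit. The conditional mean of each sum is a constant plus $(1-2\epsilon)\big(N(s_1+s_2)+N's_3\big)$, and its conditional variance is $O(N)$. The sum therefore reveals $s_3$ with probability tending to 1, so $\omega_3(1)\to1$ bit. Agent 3 is ranked first, although $J(\{3\})\to0$ and $J(\{1\})\to(1-2\epsilon)/4$.

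### 3.3. Non-intrusive characterisation: the observation time

Let $1\le k\le n$ and $0<\delta\le1/2$. The *observation time* $T_f(n,k,\delta)$ is the least $T$ for which some procedure computes, from a free trajectory $s(0),\dots,s(T)$, numbers $\hat m_j(S)$ with the following property. For every network and every initial state,

$$
\mathbb P\Big(|\hat m_j(S)-m_j(S)|\le\delta\ \text{ for all }j\text{ and all }|S|\le k\Big)\ge\tfrac34 .
$$

On this event, the group that maximizes $\sum_j\hat m_j(S)$ has an influence within $2\delta$ of the largest one.

**Theorem 1.** *Let $f$ be a rule.*

*(a) If $L\le1$, then $T_f(n,k,\delta)\le C(f,k,\delta)\log n$.*

*(b) If $L<1$, then*
$$
T_f(n,k,\delta)\le(2k)^{C\log(1/\delta)}\log n .
$$
*The procedure and the constant depend only on $\epsilon,L,B$. The bound remains valid if the agents use different unknown rules that obey these three bounds.*

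*(c) If $f$ is affine, then $T_f(n,k,\delta)\le C(k/\delta)^8\log n$.*

**Theorem 2.** *Let $f$ be a non-affine rule with $L\le1$. There is $\delta_0>0$ such that, for $k\ge1$, $\delta\le\delta_0$ and $n\ge(2k)^{C\log(1/\delta)}$,*
$$
T_f(n,k,\delta)\ge(2k)^{c\log(1/\delta)}\log n .
$$
*If also $k\ge C$, a time $(2k)^{c\log(1/\delta)}$ is needed in the worst case merely to decide, with probability $3/4$, which of two given groups of size $k$ is more influential, when their influences differ by at least $\delta$.*

**Theorem 3.** *Let $f$ be a nondecreasing rule with a point $x_*$ such that $f(x_*)=x_*$ and $f'(x_*)>1$. There are $J_0,\gamma>0$ and, for all large $n$, two networks $\mathcal N_1,\mathcal N_2$ with the following properties as $n\to\infty$.*

1. *In $\mathcal N_a$, agent $a$ has influence $J_0+o(1)$, and all other agents have influence $o(1)$, uniformly.*
2. *The laws of the two stationary free trajectories of length $\lfloor n^\gamma\rfloor$ are at total variation distance $o(1)$.*
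3. *Forcing agent 1 for $O(\log n)$ steps distinguishes the networks with probability $1-o(1)$.*

*In particular, $T_f(n,1,\delta)\ge n^\gamma$ for each fixed $\delta<J_0/2$ and all large $n$.*

Among the rules with $L\le1$, only the affine ones therefore admit a time $\mathrm{poly}(k,1/\delta)\log n$. Theorems 1(a) and 3 also give a sharp threshold.

**Corollary.** *Let $f$ be a nondecreasing rule whose largest slope is attained at a fixed point. Then $T_f(n,k,\delta)=O(\log n)$ for all fixed $k,\delta$ if and only if $L\le1$.*

The condition is $\beta\le1$ for the kinetic Ising rule and $\epsilon\ge1/6$ for the noisy majority of three.

## 4. Rules of slope at most one

### 4.1. Presentation

Fix a group $S$ and an agent $j$. In the *partially forced* system with intensity $\lambda\in[0,1]$, each member of $S$ is set to 1 with probability $\lambda$, independently at each step, and otherwise follows the rule. From state $x$, agent $i$ adopts opinion 1 with probability

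$$
\Phi_i(x,\lambda)=\begin{cases}\lambda+(1-\lambda)f(\rho_i(x)),&i\in S,\\ f(\rho_i(x)),&i\notin S.\end{cases}
$$

Let $\mu_H(x,\lambda)$ be the probability that $s_j(H)=1$ in this system when $s(0)=x$.

Put $z_i(\tau)=s_i(\tau)/p_i(\tau)-1$. Partial forcing multiplies the probability of each update of a member of $S$ by $1+\lambda z_i(\tau)$. Writing $\mathbb E_x$ for expectation in the *free* system, we obtain

$$
\mu_H(x,\lambda)=\mathbb E_x\Big[s_j(H)\prod_{i\in S}\prod_{\tau=1}^H\big(1+\lambda z_i(\tau)\big)\Big]
=\sum_{r\ge0}\lambda^r\,\mathbb E_x\big[s_j(H)\,e_r(z)\big].\tag{4.1}
$$

Here $e_r(z)$ is the $r$-th elementary symmetric polynomial of the $|S|H$ numbers $z_i(\tau)$. Thus $\mu_H$ is a polynomial in $\lambda$ whose coefficients are delayed correlations of the free system.

These correlations involve the unknown probabilities $p_i(\tau)$. The next lemma, proved in Appendix A, shows that they can nevertheless be measured.

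**Lemma 1.** *Assume $L\le1$, and let $H,K\ge1$. For each $|S|\le k$, let $W_S$ be a known function of the variables $s_i(\tau)\in\{0,1\}$ and $p_i(\tau)\in[\epsilon,1-\epsilon]$, for $i\in S$ and $1\le\tau\le H$. Suppose that $|W_S|\le K$ and that $W_S$ is $K$-Lipschitz in each $p_i(\tau)$. Suppose also that numbers $\theta_{j,S}$ satisfy*
$$
\big|\mathbb E_x[s_j(H)W_S]-\theta_{j,S}\big|\le\delta/2\quad\text{for all }x .
$$
*Then a free trajectory of length $C(kHK/\delta)^7\log n$ gives all the $\theta_{j,S}$ within $\delta$, with probability at least $3/4$. The constant is absolute, and the procedure uses $\epsilon$ but not $f$.*

### 4.2. Approach to the stationary state

Run two fully forced systems, one from $x$ and one from the stationary law, using the same uniform random numbers for their updates. Let $d_h$ be the largest probability, over the agents, that the two copies disagree at time $h$. The two inputs of an agent satisfy $\mathbb E|\rho_i-\rho_i'|\le d_h$. An unforced agent disagrees at the next step with probability $\mathbb E|f(\rho_i)-f(\rho_i')|$. Hence $d_{h+1}\le Ld_h$, and

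$$
|\mu_H(x,1)-m_j(S)|\le L^H.\tag{4.2}
$$

Suppose now that $L=1$. The equation $|f'|=1$ has finitely many solutions, since otherwise $f$ would be affine with slope $\pm1$, which its range forbids. So $|f(u)-f(v)|<|u-v|$ for $u\ne v$. By compactness, the difference quotient is at most some $L_\delta<1$ on $|u-v|\ge\delta/4$. For all $u,v$ we then have

$$
|f(u)-f(v)|\le L_\delta|u-v|+(1-L_\delta)\delta/4 ,
$$

which gives $d_H\le L_\delta^H+\delta/4$.

For every rule with $L\le1$, there is thus $H=H(f,\delta)$ with $|\mu_H(x,1)-m_j(S)|\le\delta/2$. Apply Lemma 1 to $W_S=\prod_{i,\tau}s_i(\tau)/p_i(\tau)$, with $K=\epsilon^{-kH-1}$, and use (4.1) at $\lambda=1$. This proves Theorem 1(a). ∎

This weight is ordinary importance weighting, and it is exponential in $k$. We now replace it.

### 4.3. Response to a complex intensity

**Proposition 2.** *Assume $L<1$, and put $a=(1-L)/(4B^2)$ and $\eta=(1-L)a/4$. For every network and all $S,j,H,x$,*
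$$
|\mu_H(x,\lambda)|\le2\qquad\text{whenever }\lambda\in\mathbb C,\ \operatorname{dist}(\lambda,[0,1])\le\eta .
$$

*Proof.* For a smooth function $F(x,\lambda)$ on $[0,1]^n\times[0,1]$, define

$$
\|F\|=\sum_{\sigma\in\mathbb N^n}\sum_{r\ge0}\frac{a^{|\sigma|}\eta^r}{\sigma!\,r!}\ \sup\big|\partial_x^\sigma\partial_\lambda^rF\big| .
$$

Let $\|F\|_0$ be the same sum without the term $\sigma=0$, $r=0$. One step of the dynamics first computes probabilities and then draws opinions. We show that neither operation increases the norm.

*Drawing the opinions.* Let $\mathcal MF(y,\lambda)=\mathbb EF(X,\lambda)$, where the $X_i$ are independent Bernoulli variables with means $y_i$. This function is affine in each $y_i$, so its derivative of order $\sigma$ vanishes unless $\sigma\in\{0,1\}^n$. For such $\sigma$, the derivative $\partial_y^\sigma\partial_\lambda^r\mathcal MF$ is an average of mixed finite differences of $\partial_\lambda^rF$. Each difference is the integral of $\partial_x^\sigma\partial_\lambda^rF$ over a face of the unit cube. Therefore

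$$
\|\mathcal MF\|\le\|F\|.\tag{4.3}
$$

*Computing the probabilities.* By the multinomial formula, $\sum_lP_{il}\le1$ and (2.1),

$$
\|f\circ\rho_i\|_0\le\sum_{r\ge1}\frac{\max|f^{(r)}|}{r!}a^r\le La+2B^2a^2=\frac{1+L}2\,a .
$$

For $i\in S$, the terms of $\|\Phi_i\|_0$ without a $\lambda$-derivative obey the same bound. The remaining terms have exactly one $\lambda$-derivative, and they add at most $\eta(1+a)\le2\eta$. Hence $\|\Phi_i\|_0\le a$ for every agent.

The map $\Phi$ takes its values in $[0,1]^n$. The formal Taylor series of $F(\Phi(x,\lambda),\lambda)$ at a point is obtained by substituting the series of the $\Phi_i$, without their constant terms, into that of $F$. Each resulting coefficient is a polynomial with nonnegative coefficients in the Taylor coefficients of $F$ and of the $\Phi_i$. Replace each of these by the supremum of its absolute value, and sum with the weights of the norm. This gives

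$$
\|F(\Phi,\lambda)\|\le\sum_{\sigma,r}\frac{\sup|\partial_x^\sigma\partial_\lambda^rF|}{\sigma!\,r!}\ \eta^r\prod_i\|\Phi_i\|_0^{\sigma_i}\le\|F\|.\tag{4.4}
$$

*Iteration.* We have $\mu_0=x_j$. On $\{0,1\}^n$, the Markov property gives

$$
\mu_{h+1}(x,\lambda)=(\mathcal M\mu_h)\big(\Phi(x,\lambda),\lambda\big).
$$

Use this formula to define $\mu_{h+1}$ on all of $[0,1]^n$. By (4.3) and (4.4), $\|\mu_H\|\le\|x_j\|=1+a\le2$. Finally, expand the polynomial $\mu_H(x,\cdot)$ at the point of $[0,1]$ nearest to $\lambda$. The expansion is bounded by the terms of $\|\mu_H\|$ with $\sigma=0$. ∎

### 4.4. From free correlations to full forcing

Let $\Omega=\{\lambda:\operatorname{dist}(\lambda,[0,1])<\eta\}$. Let $\psi$ map the unit disc conformally onto $\Omega$, with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry, $\psi$ has real Taylor coefficients and $q=\psi^{-1}(1)\in(0,1)$.

Write $\psi(u)^r=\sum_{l\ge r}\psi_{r,l}u^l$. Since $|\psi|\le2$, Cauchy's estimate gives $|\psi_{r,l}|\le2^r$. For $0\le r\le H$, the numbers

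$$
\alpha_r=\sum_{l=r}^H\psi_{r,l}\,q^l\qquad\text{satisfy}\qquad|\alpha_r|\le\frac{2^r}{1-q}.
$$

The new weight is

$$
W_S=\sum_{r=0}^H\alpha_r\,e_r(z).\tag{4.5}
$$

It contains products of at most $H$ factors, instead of $kH$.

By Proposition 2, the function $\mu_H(x,\psi(u))=\sum_lc_lu^l$ is bounded by 2 on the disc, so $|c_l|\le2$. By (4.1),

$$
c_l=\sum_{r\le l}\psi_{r,l}\,\mathbb E_x[s_j(H)e_r(z)].
$$

It follows that $\mathbb E_x[s_j(H)W_S]=\sum_{l\le H}c_lq^l$, whereas $\mu_H(x,1)=\sum_{l\geq 0}c_lq^l$. Together with (4.2), this gives

$$
\big|\mathbb E_x[s_j(H)W_S]-m_j(S)\big|\le L^H+\frac{2q^{H+1}}{1-q}.
$$

The right side is at most $\delta/2$ for $H=\lceil C\log(1/\delta)\rceil$.

It remains to bound the weight. Since $|z_i(\tau)|\le1/\epsilon$, we have $|e_r(z)|\le(kH/\epsilon)^r/r!$, and therefore

$$
|W_S|\le\frac1{1-q}\sum_{r\le H}\Big(\frac{2k}\epsilon\Big)^r\frac{H^r}{r!}\le\frac{(2ek/\epsilon)^H}{1-q}.
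$$

The derivative of $e_r$ in one variable is $e_{r-1}$ of the others. So $|\partial W_S/\partial z_i(\tau)|$ is at most twice this bound. Also $|\partial z_i(\tau)/\partial p_i(\tau)|\le\epsilon^{-2}$. Lemma 1 thus applies with

$$
K=\frac{2(2ek/\epsilon)^H}{\epsilon^2(1-q)}\le(2k)^{C\log(1/\delta)}.
$$

Every step, including Appendix A, uses the rule of each agent only through $\epsilon,L,B$. This proves Theorem 1(b). ∎

*Remark.* Smoothness cannot replace analyticity. Let a smooth function $f$ of small slope equal $1/2$ on $[0,3/4]$, with $f(1)\ne1/2$. Compare an agent who averages $k$ independent fair opinions with an agent whose input is 0. Their mean opinions differ by a constant when the $k$ agents are forced. In the free system they behave identically until the average exceeds $3/4$, which has probability at most $e^{-k/8}$ per step.

### 4.5. The linear voter model

Let $f$ be affine, so that $L<1$. Put $A=f'(0)P$ and $G=(I-A)^{-1}$. In this subsection, $\|\cdot\|$ is the maximum norm or the associated operator norm.

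For $h\in\mathbb R^S$, the vector $v=G_{\cdot S}h$ satisfies $v=Av$ outside $S$. Since $\|A\|<1$, its largest absolute coordinate is attained in $S$. Moreover $h=((I-A)v)_S$. Thus

$$
\|G_{\cdot S}h\|=\|G_{SS}h\|,\qquad\|G_{SS}^{-1}\|\le2.\tag{4.6}
$$

Write $m=m(\emptyset)$. The stationary equations show that $(I-A)(m(S)-m)$ vanishes outside $S$. Hence

$$
m(S)=m+G_{\cdot S}h,\qquad h=G_{SS}^{-1}(\mathbf 1-m_S).\tag{4.7}
$$

To measure $G$, put $\zeta_i=(s_i-p_i)/(p_i(1-p_i))$. Given the past, $\zeta_i(\tau)$ has mean 0 and $s_l(\tau)\zeta_i(\tau)$ has mean $\mathbf 1_{l=i}$. Also, $\mathbb E[s(H)\mid s(\tau)]$ is $A^{H-\tau}s(\tau)$ plus a constant. Therefore

$$
\mathbb E_x\Big[s_j(H)\sum_{\tau=1}^H\zeta_i(\tau)\Big]=\sum_{\tau<H}(A^\tau)_{ji},
$$

which is within $L^H/(1-L)$ of $G_{ji}$.

Apply Lemma 1 to groups of size at most one, with $W_{\{i\}}=\sum_\tau\zeta_i(\tau)$ and $W_\emptyset=1$. Take accuracy $\nu=\delta/(18k)$, horizon $H=\lceil C\log(1/\nu)\rceil$ and $K=H/\epsilon^2$. A time $C(k/\delta)^8\log n$ gives estimates $\hat G,\hat m$ with entrywise error at most $\nu$.

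Define $\hat h$ and $\hat m(S)$ by inserting these estimates in (4.7). Since $k\nu\le1/4$, we have $\|\hat G_{SS}^{-1}\|\le4$ and $\|\hat h\|\le8$. Then

$$
\hat m(S)-m(S)=E+G_{\cdot S}(\hat h-h),\qquad E=\hat m-m+(\hat G-G)_{\cdot S}\hat h,
$$

with $\|E\|\le9k\nu$. The difference $\hat m(S)-m(S)$ vanishes on $S$, so (4.6) gives $\|G_{\cdot S}(\hat h-h)\|\le\|E\|$. The total error is at most $18k\nu=\delta$. This proves Theorem 1(c). ∎

## 5. Information carried by the free trajectory

### 5.1. Presentation

The networks of this section have three parts. A *core* receives no input from the other agents. *Readers* listen only to the core. *Followers* listen only to readers. The networks to be compared differ only in the inputs of the readers, denoted $\rho_i$ and $\rho_i'$.

The Kullback–Leibler divergence between their stationary free trajectories of length $T$ satisfies

$$
\mathrm{KL}\le(T+2)\frac{L^2}{\epsilon(1-\epsilon)}\sum_{\text{readers }i}\mathbb E(\rho_i-\rho_i')^2,\tag{5.1}
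$$

where the expectation is under the stationary law of the core.

To see this, start both networks with a stationary core and all other opinions equal to 0. Both are stationary after two steps. Apply the chain rule to $T+2$ steps, together with the bound $(p-p')^2/(p'(1-p'))$ on the divergence between two Bernoulli laws. Discarding the first two states cannot increase the divergence.

We use two standard inequalities [16]. Pinsker's inequality bounds total variation by $\sqrt{\mathrm{KL}/2}$. By Fano's inequality, identifying one of $N$ laws $\mathbb P_a$ with probability $3/4$ requires

$$
\max_a\mathrm{KL}(\mathbb P_a\|\mathbb P_0)\ge\tfrac34\log N-\log2
$$

for every reference law $\mathbb P_0$.

### 5.2. Non-affine rules

We prove Theorem 2. The idea is that any curvature of $f$ lets the network multiply signals. The average of $k$ independent opinions fluctuates by about $k^{-1/2}$, whereas forcing moves it by a constant. A product of $M$ such deviations is therefore smaller by a factor of order $k^{-M/2}$ in the free system.

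Since $f$ is not affine, there is an interval $[b,b+2w]\subset[0,1]$, with $w>0$, on which neither $f'$ nor $f''$ vanishes. Put

$$
x_0=f(0),\qquad\Delta(\xi)=f(b+w+w\xi)-f(b+w\xi)\quad(0\le\xi\le1).
$$

The function $\Delta$ is strictly monotone and $|\Delta'|\le1$. Hence $\kappa=|\Delta(1)-\Delta(x_0)|/2$ lies in $(0,1/2)$.

**The core.** Let $S$ consist of $k$ sources with input 0, and let $X(t)$ be their average opinion. In the free system the $X(t)$ are independent, with mean $x_0$ and variance at most $1/(4k)$.

Fix $M\ge1$. For $y\in\{0,1\}$ and $Q\subset\{1,\dots,M\}$, a *chain of type* $(y,Q)$ consists of agents $i_1,\dots,i_M$. The input of $i_r$ is

$$
b+w\,s_{i_{r-1}}+w\,\xi_r,\qquad\xi_r=\begin{cases}X,&r\in Q,\\x_0,&r\notin Q,\end{cases}
$$

where $s_{i_0}$ stands for the constant $y$. Give this type the sign $(-1)^{1-y+M-|Q|}$. There are $2^M$ types of each sign. The core contains $\ell$ disjoint chains of each type. Let $U^\pm$ be the average opinion of the last agents of the chains of sign $\pm$.

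Condition on the trajectory of the sources, and write $\mathbb E^*$ for the conditional expectation. The chains are then independent, and

$$
\mathbb E^*s_{i_r}(t+1)=f(b+w\xi_r(t))+\Delta(\xi_r(t))\,\mathbb E^*s_{i_{r-1}}(t).
$$

In the stationary state, $\mathbb E^*s_{i_M}(t)$ is therefore $y\prod_r\Delta(\xi_r(t-M+r-1))$ plus a term independent of $y$. The signed sum over $y$ removes that term, and the signed sum over $Q$ factorizes:

$$
\mathbb E^*\big[U^+(t)-U^-(t)\big]=\prod_{\tau=1}^M\frac{\Delta(X(t-\tau))-\Delta(x_0)}2.\tag{5.2}
$$

Each of $U^\pm$ has conditional variance at most $1/(4\ell)$.

Let $c_1=\frac w2\min_{[b,b+2w]}|f'|$, and choose $\ell=\lceil\max\{(16k)^M,\,c_1^{-2}\kappa^{-2M}\}\rceil$. In the free system, the factors in (5.2) are independent and have second moment at most $1/(16k)$. So

$$
\mathbb E(U^+-U^-)^2\le2(16k)^{-M}.\tag{5.3}
$$

When $S$ is forced, $X\equiv1$ and (5.2) has absolute value $\kappa^M$. A reader with input $b+wU^\pm$ then has a mean opinion $m^\pm$ within $1/(2\sqrt\ell)$ of $f(b+w\,\mathbb EU^\pm)$. Hence

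$$
|m^+-m^-|\ge2c_1\kappa^M-\ell^{-1/2}\ge c_1\kappa^M.\tag{5.4}
$$

**Predicting the response.** Take the largest $M$ with $c_1\kappa^M>2\delta$. For $\delta\le\delta_0$, we have $c\log(1/\delta)\le M\le C\log(1/\delta)$. The core has $k+2^{M+1}\ell M$ agents, which is at most $n/2$ under the hypothesis on $n$. The remaining $N\ge n/2$ agents are readers.

In network 0, every reader has input $b+wU^-$. Network $a\in\{1,\dots,N\}$ differs only in that reader $a$ has input $b+wU^+$. By (5.4), predictions with accuracy $\delta$ identify $a$. Fano's inequality, (5.1) and (5.3) now give

$$
T+2\ge c\,(16k)^M\log n .
$$

If $\delta_0$ is small enough, the factor $8^M$ absorbs the constants, and $T\ge(2k)^M\log n$.

**Comparing two groups.** Take two copies of the core, with sources $S$ and $S'$, and attach one reader to each. In the first network these readers use the signs $(+,-)$, and in the second they use $(-,+)$. Give each reader $N\ge n/4$ followers with input $b+w\,s_{\text{reader}}$. A leftover agent, if there is one, has input 0.

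Let $m_0^\pm$ be the free mean opinions of the two kinds of reader. For $k\ge C$, (5.3) gives

$$
|m_0^+-m_0^-|\le\sqrt2\,(16k)^{-M/2}\le c_1\kappa^M/2 .
$$

The contributions of the cores to $J(S)-J(S')$ cancel by symmetry. Thus

$$
J(S)-J(S')=\pm\frac{1+N\Delta(0)}n\big[(m^+-m^-)-(m_0^+-m_0^-)\big],
$$

with opposite signs in the two networks. Since $\Delta(0)\ne0$, the absolute value is at least $c_2\kappa^M$ for a constant $c_2>0$ and $n\geq C$.

This time, take the largest $M$ with $c_2\kappa^M\ge\delta$. Deciding which group is more influential distinguishes the two networks. By (5.1), (5.3) and Pinsker's inequality, this requires $T+2\ge c(16k)^M$. Theorem 2 follows. ∎

### 5.3. Rules with an unstable fixed point

We prove Theorem 3. The network will stay near the unstable point only if a source holds opinion 1 for a logarithmically long time. Otherwise it moves to a stable point, where the trace of the source is erased.

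**Two maps.** On $[0,x_*)$, consider

$$
\chi(u)=\frac{x_*-f(u)}{x_*-u},\qquad\chi'(u)=\frac{\chi(u)-f'(u)}{x_*-u}.
$$

We have $\chi(0)<1$, and $\chi(u)\to f'(x_*)>1$ as $u\to x_*$. By Sard's theorem we can choose a regular value $1/w\in(1,f'(x_*))$ of $\chi$. Let $u_-$ be the largest solution of $\chi=1/w$. Then $\chi>1/w$ on $(u_-,x_*)$ and $\chi'(u_-)>0$, so $wf'(u_-)<1$. Put

$$
g(y)=f\big(x_*+w(y-x_*)\big),\qquad y_-=f(u_-)=x_*-(x_*-u_-)/w .
$$

The nondecreasing map $g$ fixes $x_*$ and $y_-$. It satisfies $0\le g'(y_-)<1$, and $g(y)<y$ on $(y_-,x_*)$.

Choose $\underline y\in(0,y_-)$ such that $g(y)>y$ on $[\underline y,y_-)$. For a small enough $v\in(0,(1-w)x_*]$, the map

$$
g_0(y)=f\big(x_*+w(y-x_*)-v\big)
$$

satisfies $g_0(\underline y)\ge\underline y$ and $\bar y:=g_0(x_*)\in(y_-,x_*)$.

Since $g_0\le g$, both maps preserve the interval $I=[\underline y,\bar y]$. Under $g$, the endpoints of $I$ converge monotonically to $y_-$, and they do so geometrically because $g'(y_-)<1$. By monotonicity, the $D$-th iterate satisfies

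$$
|g^{\circ D}(y)-y_-|\le Ce^{-cD}\qquad(y\in I).\tag{5.5}
$$

**The networks.** Let $\ell=\lfloor\sqrt n\rfloor$ and $D=\lfloor\log n/(16\log L)\rfloor$. Agents 1 and 2 are sources with input 0. Source $a$ drives a column of $2D$ layers, each containing $\ell$ agents. Let $Y_r^a$ be the average opinion of layer $r$, with $Y_0^a\equiv x_*$. Every agent of layer $r$ has input

$$
x_*+w(Y^a_{r-1}-x_*)-v(1-s_a)\mathbf 1_{r\le D}.
$$

This is an admissible input because $v\le(1-w)x_*$. The sources and the columns form the core, which has $o(n)$ agents.

There are $D$ readers. In $\mathcal N_a$ they all have input $x_*+w(Y^a_{2D}-x_*)$. The other $n-o(n)$ agents are followers, divided as evenly as possible among the readers. The input of a follower is the opinion of its reader.

**The output of a column.** Work in the stationary state, either free or with one agent forced, and omit the index $a$. Define $y_r(t)$ by the layer recursion without sampling noise. That is, $y_0\equiv x_*$, and $y_r(t+1)$ is the image of $y_{r-1}(t)$ under $g_0$ if $r\le D$ and $s_a(t)=0$, and under $g$ otherwise.

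The agents of a layer are conditionally independent, and forcing one of them changes their average by at most $1/\ell$. In the $L^2$ norm,

$$
\|Y_r-y_r\|_2\le L\|Y_{r-1}-y_{r-1}\|_2+2\ell^{-1/2}.
$$

Consequently $\|Y_{2D}-y_{2D}\|_2\le4DL^{2D}\ell^{-1/2}=O(n^{-1/8}\log n)$.

If the source of the column is forced, then $y_{2D}=x_*$. Otherwise $y_D$ uses $D$ independent opinions of the source. Except with probability $(1-\epsilon)^D$ at most, one of them is 0. The first zero sends $x_*$ to $\bar y$, after which the recursion remains in $I$. The last $D$ layers then give (5.5). For some $\gamma>0$ and all large $n$, we conclude that

$$
\begin{aligned}
\|Y^a_{2D}-x_*\|_2&\le n^{-\gamma}&&\text{if source }a\text{ is forced},\\
\|Y^a_{2D}-y_-\|_2&\le n^{-\gamma}&&\text{otherwise}.
\end{aligned}\tag{5.6}
$$

**The three properties.** In $\mathcal N_a$, an unforced reader has mean opinion $x_*+o(1)$ when agent $a$ is forced. It has mean opinion $y_-+o(1)$ when any other single agent, or no agent, is forced. Forcing a reader affects a fraction $O(1/D)$ of the agents. Property 1 follows, with

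$$
J_0=(f(1)-f(0))(x_*-y_-)>0 .
$$

By (5.1) and (5.6), the divergence between the free trajectories is at most $C(T+2)Dn^{-2\gamma}$. This tends to 0 for $T\le n^\gamma$, which proves property 2.

The networks are acyclic, and they reach their forced stationary laws within $2D+3$ steps. If agent 1 is forced, the average opinion of the readers is then within $o(1)$, in probability, of $x_*$ in $\mathcal N_1$ and of $y_-$ in $\mathcal N_2$. This proves property 3.

Finally, the two values of $\frac1n\sum_jm_j(\{1\})$ differ by $J_0+o(1)$. Predictions with accuracy $\delta<J_0/2$ would distinguish the networks, so property 2 gives the bound on $T_f$. ∎

## 6. Conclusions

The aim of [1], to measure influence without acting on the system, can be reached in logarithmic time on every network when the rule is analytic, noisy and of slope at most 1. The raw opinions in the multi-information must be replaced by their unpredictable parts $z_i$. When the slope is less than 1, products of $O(\log(1/\delta))$ such terms suffice. For non-affine rules, the exponent of the resulting observation time has the optimal order.

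Noise plays two roles. In [1] it limits the distance over which control acts. Here it also makes control predictable. For the noisy majority of three, the observation time at fixed $k$ and small fixed $\delta$ passes from logarithmic to at least a power of $n$ when the noise falls below $1/6$.

The results have limits. The accuracy is additive, so it does not separate agents whose influences are all smaller than $\delta$. The lower bounds use specially designed directed networks with weights and biases. The constants in the exponents of Theorems 1(b) and 2 are not matched, and the exponent 8 in Theorem 1(c) is not optimized. We also leave open the optimal dependence on $k$ at $L=1$, and the rules with $L>1$ that are not covered by Theorem 3.

## Appendix A. Accuracy and confidence of the sampling

We prove Lemma 1. We use the Azuma–Hoeffding inequality in the following form. The average of $N$ martingale differences bounded by $R$ exceeds $u$ in absolute value with probability at most $2\exp(-Nu^2/(2R^2))$.

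For sequences indexed by $1\le t\le T$, write $\langle u,v\rangle=\frac1T\sum_tu(t)v(t)$ and $\|u\|_T^2=\langle u,u\rangle$. Put $\nu=\delta/(4kHK)$. Take $T=NH\ge C\nu^{-7}\log n$, with $C$ a large absolute constant.

### A.1. The update probabilities

Add the constant coordinates $x_0=0$ and $x_{n+1}=1$. Each $\rho_i(x)$ is then a convex combination of coordinates. Let $d=\lceil2/\nu^2\rceil$, and let $\mathcal C$ be the class of functions

$$
x\mapsto\varphi(x_{l_1}+\dots+x_{l_d}),
$$

where $l_1,\dots,l_d\in\{0,\dots,n+1\}$ and $\varphi$ maps $\{0,\dots,d\}$ to $\{0,1/d,\dots,1\}$. Its size is at most $(n+2)^d(d+1)^{d+1}$. We identify $h\in\mathcal C$ with the sequence $h(s(t-1))$.

For every trajectory and every $i$, some $h_i\in\mathcal C$ satisfies $\|h_i-p_i\|_T\le d^{-1/2}$. This is Maurey's sampling argument [17]. Draw the $l_r$ independently with the weights that define $\rho_i$. At every state, the average of the $x_{l_r}$ has mean $\rho_i(x)$ and variance at most $1/(4d)$. So for some choice of indices, the mean square error along the trajectory is at most $1/(4d)$. Let $\varphi(u)$ be $f(u/d)$ rounded to the grid. Since $L\le1$, the resulting error is at most $1/(2\sqrt d)+1/(2d)\le d^{-1/2}$.

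Let $\hat h_i$ minimize $\|s_i-h\|_T$ over $\mathcal C$. Expanding $\|s_i-\hat h_i\|_T^2\le\|s_i-h_i\|_T^2$ gives

$$
\|\hat h_i-p_i\|_T^2\le\frac1d+4\max_{h\in\mathcal C}|\langle s_i-p_i,h\rangle| .
$$

For fixed $i$ and $h$, the inner product is an average of martingale differences bounded by 1. We have $\log(n|\mathcal C|)=O(\nu^{-3}\log n)$. By a union bound, all these inner products are at most $\nu^2/8$ in absolute value, with probability at least $7/8$.

Define $\hat p_i$ by clipping $\hat h_i$ to $[\epsilon,1-\epsilon]$, which cannot increase the error. On the event above,

$$
\max_i\|\hat p_i-p_i\|_T\le\nu.\tag{A.1}
$$

### A.2. The delayed correlations

Cut the trajectory into $N$ consecutive blocks of $H$ steps. On each block, multiply $W_S$ by the final opinion of agent $j$.

First use the true probabilities. Given the past at the start of a block, this product has a mean within $\delta/2$ of $\theta_{j,S}$. Its deviations from these conditional means are martingale differences bounded by $2K$. There are at most $n(n+1)^k$ pairs $(j,S)$, and our choice of $T$ gives

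$$
2n(n+1)^k\exp\Big(-\frac{N\delta^2}{128K^2}\Big)\le\frac18 .
$$

With probability at least $7/8$, all the averages over blocks are therefore within $3\delta/4$ of their targets.

Now replace $p$ by $\hat p$. By the Lipschitz bound and (A.1), each average changes by at most

$$
\frac KN\sum_{i\in S}\sum_{t=1}^T|\hat p_i(t)-p_i(t)|\le KkH\nu=\delta/4 .
$$

This inequality is deterministic, so the same trajectory can be used in both stages. The total error is at most $\delta$, with probability at least $3/4$. ∎

## Appendix B. Algorithm for the predictions

For $L<1$, the procedure is the following.

1. Compute $H$ and $\alpha_0,\dots,\alpha_H$ as in Section 4.4.
2. Fit the probabilities $\hat p_i(t)$ as in Appendix A.1.
3. For a given group $S$, expand on each block the product of the factors $1+\lambda\big(s_i(t)/\hat p_i(t)-1\big)$, up to degree $H$. Replacing $\lambda^r$ by $\alpha_r$ gives the weight (4.5).
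4. Multiply this weight by the opinion of agent $j$ at the end of the block, and average over the blocks. The result is $\hat m_j(S)$.

Step 2 is an exhaustive search. When $f$ is known and nondecreasing, it can be replaced by a convex problem, using the matching loss of [18]. With $V'=f$, minimize

$$
\sum_{t=1}^T\Big[V\big(\hat\rho_i(s(t-1))\big)-s_i(t)\,\hat\rho_i(s(t-1))\Big]
$$

over the admissible inputs $\hat\rho_i$, and put $\hat p_i=f(\hat\rho_i)$. Optimality gives $\langle\hat p_i-s_i,\hat\rho_i-\rho_i\rangle\le0$. Since $0\le f'\le1$,

$$
\|\hat p_i-p_i\|_T^2\le\langle\hat p_i-p_i,\hat\rho_i-\rho_i\rangle\le\langle s_i-p_i,\hat\rho_i-\rho_i\rangle\le2\max_{0\le l\le n+1}\big|\langle s_i-p_i,s_l(\cdot-1)\rangle\big| .
$$

The Azuma–Hoeffding inequality again yields (A.1), and the rest of the proof is unchanged.
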